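# The Complexity of Managing Channel Traffic and Anchorage Utilization in a Fixed Port

Claude

*Autonomous unpublished manuscript*

## Abstract

Vessels that enter or leave a container port share a navigation channel and a few staging anchorages. Jia, Li, and Xu (2019) proved that scheduling these resources is strongly NP-hard. This paper determines which features of their model cause the difficulty, assuming that travel times satisfy the triangle inequality. We prove strong NP-hardness in every fixed port with at least one anchorage, even when there are no tides, no outgoing vessels, and only two different unit tardiness costs. The same holds with one unit cost and two drafts if the penalties for unsatisfied requests may differ among vessels. In contrast, if the incoming vessels share one unit cost and one set of tidal windows, the problem is solvable exactly in polynomial time in every fixed port. This tractability is lost, unless P = NP, when either the number of anchorages or the travel times are unbounded.

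**Keywords:** port operations; navigation channels; anchorage areas; computational complexity; dynamic programming

## 1 Introduction

A vessel calling at a container port must pass through a navigation channel before it can berth. Each lane admits one vessel per safety interval, and low water may close the channel to vessels with deep drafts. Traffic controllers can relieve congestion by admitting a vessel early and holding it at a staging anchorage inside the basin. Such anchorages are scarce, so the channel and the anchorages have to be planned together.

Jia, Li, and Xu (2019) model this task as a problem **P** of minimizing tardiness costs plus penalties for unsatisfied service requests. Their Theorem 1 states that **P** is strongly NP-hard. They add that this remains true with incoming vessels only and under the triangle inequality, and that no constant approximation ratio is achievable unless P = NP. These statements place no bound on the number of anchorages, the travel times, or the variety of vessels. An actual port, however, has a fixed layout and often few vessel classes. Their own experiments mainly use three anchorages and the unit tardiness costs 1 and 2. Their theorem leaves open whether such a port can be scheduled efficiently.

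Several related models have been studied. Lalla-Ruiz, Shi, and Voß (2018) schedule ships through tidal waterways. Jia, Wu, and Meng (2020) and Wu, Jia, and Wang (2020) combine vessel traffic with pilot scheduling, and the latter prove their problem strongly NP-hard. Disser, Klimm, and Lübbecke (2015) analyze two-way traffic on a path, where the difficulty comes from opposing directions. In machine scheduling, Hall, Posner, and Potts (1998) classify single-machine problems with a finite output buffer, which plays the role of an anchorage for early jobs. We are not aware of an earlier classification of **P** for a fixed layout.

We borrow three ideas from the scheduling literature. Our algorithm extends the decomposition of Baptiste (2006), which splits a schedule of unit jobs at the job with the latest deadline; see also Baptiste, Chrobak, and Dürr (2012). Describing a two-class schedule by interval counts for one class follows Sgall (2012). Two families of nested time windows are used to link distant decisions by Elffers and de Weerdt (2014), whose hardness proof relies on two different job lengths. In **P**, all vessels need the same channel time.

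We make two contributions. First, we strengthen the theorem of Jia, Li, and Xu to every fixed layout with an anchorage and to two types of incoming vessels. We also extend their inapproximability result to three restricted settings. Second, we give an exact polynomial algorithm for every fixed layout with one type of incoming vessel, so the hardness result is tight in the number of types. Table 1 summarizes the results.

**Table 1: Complexity of problem P.**

| Anchorages | Travel times | Incoming unit costs | Tides for incoming vessels | Complexity |
|---|---|---|---|---|
| bounded | bounded | one | common windows | polynomial (Theorem 3) |
| any fixed number ≥ 1 | any fixed | **any two** | none | strongly NP-hard (Theorem 1(i)) |
| any fixed number ≥ 1 | any fixed | one | **two drafts** | strongly NP-hard with unequal penalties (Theorem 1(ii)) |
| **unbounded** | all 1 | one | none | strongly NP-hard (Theorem 2(ii)) |
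| one | **unbounded** | one | none | strongly NP-hard (Theorem 2(iii)) |

Section 2 defines the problem and states the hardness results. Section 3 develops the algorithm, and Section 4 concludes. The longer proofs are in the appendices.

## 2 Problem Definition and Complexity

We use the model and notation of Jia, Li, and Xu (2019). Times are nonnegative integers, the safety clearance is one time unit, and costs are positive integers.

A *layout* consists of $m\ge1$ staging anchorages, a finite set of berthing positions, and the following travel times:

- $\bar\tau$: through the channel;
- $\tau_{0,b}$: between the inner end of the channel and berthing position $b$;
- $\tau'_{0k}$: between the inner end of the channel and anchorage $k$;
- $\tau''_{k,b}$: between anchorage $k$ and position $b$.

Throughout, we assume the triangle inequality $\tau_{0,b}\le\tau'_{0k}+\tau''_{k,b}$ and write
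$$\Delta=1+\max_{k,b}\{\bar\tau+\tau'_{0k}+\tau''_{k,b}\}.$$

There are $n_1$ incoming and $n_2$ outgoing vessels, and $n=n_1+n_2$. The planning horizon is $[0,T]$. Vessel $i$ has a berthing position $b(i)$ and a list of tidal windows. The windows of different vessels are nested according to draft. A vessel is *tide-free* if its only window is $[0,T]$.

A *trip* of vessel $i$ has a channel entry time $t_i$ such that $[t_i,t_i+\bar\tau]$ lies in one of its tidal windows. The trip is either direct or includes a *stay* $[e_i,f_i]$, with $e_i\le f_i$, at one anchorage $k$. Entry times and stays lie in $[0,T]$.

- An incoming vessel requires $t_i\ge A_i$. On a direct trip it berths at $g_i=t_i+\bar\tau+\tau_{0,b(i)}$. Otherwise $e_i=t_i+\bar\tau+\tau'_{0k}$ and $g_i=f_i+\tau''_{k,b(i)}$. It requires $B_i\le g_i\le\bar B_i$, and its tardiness cost is $C_{1i}(g_i-B_i)$.
- An outgoing vessel unberths at $E_i$. On a direct trip $t_i=E_i+\tau_{0,b(i)}$. Otherwise $e_i=E_i+\tau''_{k,b(i)}$ and $f_i=t_i-\tau'_{0k}$. Its tardiness cost is $C_{2i}\max\{0,t_i+\bar\tau-D_i\}$.

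Two trips *conflict* if they belong to the same vessel, have the same direction and entry time, or occupy the same anchorage at a common time point. A *schedule* is a set of pairwise nonconflicting trips. It is *complete* if it serves every vessel. Problem **P** asks for a schedule that minimizes the total tardiness cost plus a penalty $C_{0i}$ for each unserved vessel $i$.

For example, let $m=1$ and let all travel times be 1. Take three tide-free incoming vessels with $A_i=0$, $B_i=4$, and $\bar B_i=5$. One can enter at time 1 and use the anchorage at time 3, and another can enter at time 2 and sail directly. Both berth on time. The third cannot enter at time 0, because its stay would include time 3. It enters at time 3 and berths one unit late.

For an incoming vessel, define
$$r_i=B_i-\bar\tau-\tau_{0,b(i)},\qquad d_i=\bar B_i-\bar\tau-\tau_{0,b(i)}.$$
By the triangle inequality, every trip has $A_i\le t_i\le d_i$. The vessel is *early* if $t_i<r_i$. Its trip is *normal* if it is direct with $t_i\ge r_i$, or early with $f_i=\max\{e_i,B_i-\tau''_{k,b(i)}\}$. All outgoing trips are normal.

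**Lemma 1** *Every schedule can be made normal without changing entry times or increasing its cost. An early normal trip satisfies*
$$t_i\le e_i<t_i+\Delta,\qquad r_i-\Delta<f_i<r_i+\Delta.\tag{1}$$
*If $t_i\le r_i-\Delta$, then $f_i=B_i-\tau''_{k,b(i)}$ and the trip has no tardiness.*

*Proof.* If $t_i\ge r_i$, the direct route is feasible and reaches the berth no later than any other route. If $t_i<r_i$, an anchorage is necessary, and $f_i$ can be lowered to its least feasible value. The remaining claims follow from the definition of $\Delta$. ∎

The following theorem is our main hardness result.

**Theorem 1** *Fix any layout. Problem **P** is strongly NP-hard in that layout, with only incoming vessels and one berthing position in use, in each of the following cases.*

*(i) All vessels are tide-free, all penalties are equal, and $C_{1i}\in\{\alpha,\beta\}$, where $\alpha<\beta$ are any two fixed positive integers.*

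*(ii) All $C_{1i}$ equal any fixed positive integer $\alpha$, and there are two drafts, one of which is tide-free. The penalties $C_{0i}$ may differ among vessels.*

**Remark 1** *The instances in part (i) always have a complete schedule, and the proof works for every sufficiently large common penalty. Part (i) therefore also holds when every request must be satisfied. In particular, it covers one anchorage, unit travel times, and unit costs 1 and 2.*

**Remark 2** *Without anchorages, **P** reduces to two assignment problems of pseudo-polynomial size (Jia, Li, and Xu 2019, Lemmas 1 and 2). Thus, unless P = NP, one anchorage is the smallest number for which strong NP-hardness holds.*

The next theorem concerns the satisfaction of all requests.

**Theorem 2** *Suppose that all vessels are incoming and $C_{1i}=1$. Deciding whether a complete schedule exists is strongly NP-complete in each of the following cases.*

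*(i) The layout is any fixed layout, and the nested tidal windows are part of the input.*

*(ii) All vessels are tide-free, all travel times equal 1, and $m$ is part of the input.*

*(iii) All vessels are tide-free, $m=\bar\tau=1$, $B_i=\bar B_i$ for all $i$, and the other travel times are part of the input.*

**Remark 3** *In each case of Theorem 2 and for every constant $c$, **P** has no polynomial-time $2^{n^c}$-approximation unless P = NP. To see this, let $\Gamma=1+\sum_i(\bar B_i-B_i)$, which exceeds the cost of every complete schedule, and set all penalties above $2^{n^c}\Gamma$. In case (iii), it is NP-complete even to decide whether the optimal cost is zero.*

## 3 Dynamic Programming Algorithm

This section proves the following counterpart to Theorems 1 and 2.

**Theorem 3** *Suppose that all incoming vessels have the same unit cost $C_{1i}$ and the same tidal windows. Then **P** can be solved in time $|I|^{O(m\Delta)}$, where $|I|$ is the binary input length. The outgoing vessels and all penalties are unrestricted.*

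### 3.1 Properties of Optimal Schedules

Let $\Phi$ consist of $0$, $T$, all values $A_i,B_i,\bar B_i,E_i,D_i$, and all endpoints of tidal windows. Let $\mathcal T$ be the set of integers in $[0,T]$ within distance $2\Delta n$ of $\Phi$.

**Lemma 2** *Some optimal normal schedule has all its entry times in $\mathcal T$.*

Number the incoming vessels so that $d_1\le\dots\le d_{n_1}$, and let $\eta_i=\max\{A_i,r_i\}$. The next lemma relaxes the earliest-deadline property to allow for detours through the anchorages.

**Lemma 3** *Under the assumptions of Theorem 3, some optimal normal schedule $S^*$ with entry times in $\mathcal T$ has the following property. For each served incoming vessel $\ell$, fewer than $\Delta$ served incoming vessels $j<\ell$ satisfy $\eta_j\le t_\ell<t_j$.*

### 3.2 The Recursion

Consider only normal trips with entry times in $\mathcal T$. There are at most $n(m+1)|\mathcal T|$ of them. The *profit* $\varphi$ of a trip is its vessel's penalty minus its tardiness cost. Solving **P** amounts to finding a schedule of maximum total profit.

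Give each trip a *support* as follows:

- a direct incoming trip has the set $\{\eta_i,t_i\}$;
- an early incoming trip has the interval $[t_i,r_i+\Delta]$;
- an outgoing trip has the interval $[E_i,t_i]$.

Each support contains the entry time, the stay if there is one, and a point depending only on the vessel ($\eta_i$ or $E_i$). Hence conflicting trips have intersecting supports. By convention, a trip conflicts with itself.

For $0\le k\le n_1$ and $u<v$ in $\mathcal T\cup\{-\infty,+\infty\}$, let $\mathcal A(k,u,v)$ be the set of trips whose support lies in the open interval $(u,v)$ and whose vessel is outgoing, or is incoming with index at most $k$. For a set $X$ of trips, let $X[k,u,v]$ consist of those members that conflict with some trip in $\mathcal A(k,u,v)$. Put $\kappa=m(3\Delta+1)+2\Delta$.

We define $F(k,u,v,X)$ for $|X|\le2\kappa$. If $\mathcal T\cap(u,v)=\emptyset$, its value is zero. Otherwise,
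$$F(k,u,v,X)=\max_{\ell,x,N}\big\{\varphi(N)+F(\ell,u,x,X_1)+F(\ell,x,v,X_2)\big\},\tag{2}$$
where $X_1=(X\cup N)[\ell,u,x]$ and $X_2=(X\cup N)[\ell,x,v]$. The maximum is over all choices such that:

- $0\le\ell\le k$ and $x\in\mathcal T\cap(u,v)$;
- $N\subseteq\mathcal A(k,u,v)$ is a schedule of at most $\kappa$ trips, none of which conflicts with a trip in $X$;
- $|X_1|\le2\kappa$ and $|X_2|\le2\kappa$.

The choice $N=\emptyset$ is always available.

**Lemma 4** *Under the assumptions of Theorem 3, $F(n_1,-\infty,+\infty,\emptyset)$ is the maximum profit of a schedule.*

*Proof of Theorem 3.* The numbers of states and of choices in (2) are both $|I|^{O(m\Delta)}$. Evaluate the states in increasing order of $|\mathcal T\cap(u,v)|$. By Lemma 4, backtracking gives an optimal schedule. ∎

Theorems 1–3 yield the following classification.

**Corollary 1** *(a) Fix a layout, a nonempty set $\mathcal C$ of allowed incoming unit costs, and a bound $\delta\ge1$ on the number of distinct tidal-window lists among incoming vessels. With unrestricted penalties, **P** is polynomially solvable if $|\mathcal C|=\delta=1$ and strongly NP-hard otherwise.*

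*(b) Consider four restrictions: bounded $m$, bounded travel times, a common incoming unit cost, and common incoming tidal windows. Under all four, **P** is polynomially solvable. Under any three, it is strongly NP-hard.*

## 4 Conclusions

In every fixed port, the complexity of **P** is determined by whether the incoming vessels may differ in unit cost or in tidal windows. One type of incoming vessel admits a polynomial algorithm, regardless of the outgoing traffic. Two unit costs already cause strong NP-hardness with one anchorage and no tides.

Some questions remain. The exponent in Theorem 3 is large, so the algorithm is mainly of theoretical interest. Theorem 1(ii) uses unequal penalties and irregular tidal windows, and we have not settled the two-draft case with equal penalties or a periodic tide. The approximability of the case in Theorem 1(i) is also open.

## Appendix A: Proofs of the Hardness Results

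We describe an incoming vessel by its triple $(A_i,r_i,d_i)$, which determines $B_i$ and $\bar B_i$. A *pinned* vessel has a triple $(t,t,t)$. If served, it must enter at time $t$.

### A.1 Preliminaries

We first introduce a problem **Q** that does not depend on the layout. An instance has a finite set $S$ of nonnegative integer *slots*. Each vessel has a triple $0\le A_i\le r_i\le d_i$, a unit cost $C_{1i}$, a penalty $C_{0i}$, and a nonempty allowed set $S_i\subseteq S$. The allowed sets are nested.

An *assignment* gives some vessels distinct slots $t_i\in S_i\cap[A_i,d_i]$. An assigned vessel costs $C_{1i}\max\{0,t_i-r_i\}$, and any other vessel costs $C_{0i}$. A vessel with $t_i<r_i$ has the *waiting interval* $(t_i,r_i)$. The assignment is *valid* if the waiting intervals are pairwise disjoint, and *separated* if their closures are pairwise disjoint.

**Lemma A1** *Fix a layout and let $K=m+3\Delta$. From an instance of **Q** with polynomially bounded time values, one can construct in polynomial time an instance of **P** in this layout. It consists of copies of the given vessels and tide-free auxiliary vessels, all incoming and all at one berthing position. The copies keep their unit costs and have penalties $KC_{0i}$. Equal allowed sets give equal tidal windows, and $S_i=S$ gives a tide-free copy. For any choice of the auxiliary unit costs and penalties:*

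*(a) a separated assignment of cost $Z$ gives a schedule of cost $KZ$ that serves the corresponding copies and all auxiliary vessels;*

*(b) a schedule of cost $Z'$ that serves all auxiliary vessels gives a valid assignment of cost at most $Z'/K$ that serves the corresponding vessels.*

*Proof.* Let $L$ be the largest time value and put $T=K(L+1)+\Delta$. Copy $i$ has the triple $(KA_i,Kr_i,Kd_i)$. If $S_i\ne S$, its tidal windows are $[Ks,Ks+\bar\tau]$ for $s\in S_i$. These are disjoint because $K>\bar\tau$. For each $s=0,\dots,L$, add:

- a pinned vessel at each of $Ks+m,\dots,Ks+K-1$, and at $Ks$ if $s\notin S$;
- $m-1$ *blockers* with triples $(Ks+j,\ Ks+m+2\Delta,\ Ks+m+2\Delta)$, $j=1,\dots,m-1$.

(a) Pinned vessels sail directly. Blocker $j$ enters at $Ks+j$ and uses anchorage $j+1$. By (1), its stay lies in $(Ks,K(s+1))$. Copy $i$ enters at $Kt_i$ and uses anchorage 1 if it is early. Its stay then lies in $[Kt_i,Kr_i+\Delta)$, so these stays are disjoint by separation. Every early vessel enters at least $\Delta$ units early and has no tardiness. The cost is therefore $KZ$.

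(b) Make the schedule normal. The pinned vessels force the blockers of period $s$ to fill $Ks+1,\dots,Ks+m-1$. Hence each served copy enters at some time $Kt_i$ with $t_i\in S_i\cap[A_i,d_i]$. Its tardiness is at least $K\max\{0,t_i-r_i\}$.

Suppose that two waiting intervals intersect. Then both contain $(s,s+1)$ for some integer $s$. By (1), the two copies and the $m-1$ blockers of period $s$ are all at anchor at time $Ks+m+\Delta$. This is impossible with $m$ anchorages. ∎

We also use *Interval Selection* (Nakajima and Hakimi 1982, Spieksma 1999). The input is $q$ intervals $I_u=[x_u,y_u]$ whose $2q$ endpoints are $1,\dots,2q$. They are partitioned into nonempty groups $G_1,\dots,G_w$, and intervals in the same group are disjoint. The question is whether one can select one interval from each group so that the selected intervals are pairwise disjoint.

This form is NP-complete by the following reduction from 3-SAT. Each variable has a group of two long intervals, one for each truth value, and all long intervals are disjoint. Each literal occurrence has a short interval inside the long interval of the value that falsifies it, and all short intervals are disjoint. The short intervals of a clause form a group. A selection exists exactly when the formula is satisfiable.

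### A.2 Proof of Theorem 1(i)

**Construction.** Take an instance of Interval Selection with $x_1>\dots>x_q$. Put
$$p=2w,\qquad N=pq,\qquad E=12\beta N^2,\qquad M=2E+1.$$
For $k=(u-1)p+i$ with $1\le u\le q$ and $1\le i\le p$, let $L_k=2px_u-i$. Let $R_0=4N$. For $1\le k\le N+p$, let $R_k=R_{k-1}+M$ if $k$ is even and $k\le p$, and let $R_k=R_{k-1}+2$ otherwise. Then
$$0<L_N<\dots<L_1<4N<R_1<\dots<R_{N+p}.$$
For $I_u\in G_j$, define $k(u)=(u-1)p+2j-1$ and $z_u=R_{k(u)+p}-1$. Note that $z_u>R_{k(u)+p-1}\ge R_p$.

The slots are $L_1,\dots,L_N$, $R_1,\dots,R_N$, the $R_k$ with even $k>N$, and $z_1,\dots,z_q$. Every vessel is allowed every slot. The vessels are as follows.

| Vessel | Triple | Unit cost | Base slot |
|---|---|---|---|
| light $k$ ($1\le k\le N$) | $(L_k,L_k,R_k)$ | $\alpha$ | $R_k$ for odd $k$; $L_k$ for even $k$ |
| heavy $k$ ($1\le k\le N$) | $(L_k,L_k,R_{k+p})$ | $\beta$ | $L_k$ for odd $k$; $R_{k+p}$ for even $k$ |
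| selector $j$ ($1\le j\le w$) | $(R_{2j-1},R_{2j-1},R_{2j})$ | $\beta$ | $R_{2j}$ |
| gate $u$ ($1\le u\le q$) | $(L_{k(u)+1},\,2py_u,\,z_u)$ | $\beta$ | $z_u$ |

The base assignment fills every slot and has no early vessel. Let $Z_0$ be its cost, and put
$$Z=Z_0-(\beta-\alpha)Mw+E.$$
The selectors alone contribute $\beta Mw$ to $Z_0$, so $Z>0$.

The idea is that moving selector $j$ to $R_{2j-1}$ saves a large amount, but starts a chain of displacements that ends only when a gate of $G_j$ enters early.

**Cost of an assignment.** Consider a valid assignment of all vessels. It fills every slot. Let $h(x)$ be the number of cost-$\beta$ vessels in slots at most $x$, minus the same number in the base assignment. The corresponding difference for light vessels is $-h(x)$, so $|h(x)|\le N$. Since the sum of all occupied slots is constant,
$$\sum_i C_{1i}(t_i-r_i)=Z_0-(\beta-\alpha)\sum_{x=0}^{R_{N+p}-1}h(x).$$
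The function $h$ is constant on each of the $w$ ranges $[R_{2j-1},R_{2j})$, which have $M$ integers each. The other terms of the sum number $4N+2(N+p-w)\le8N$.

The actual cost exceeds the left-hand side by $\beta$ times the total length of the waiting intervals, because only gates can be early. These intervals are disjoint and lie in $[0,4N]$. As $8\beta N^2+4\beta N\le E$, we obtain
$$\Big|\,\text{cost}-Z_0+(\beta-\alpha)M\sum_{j=1}^w h(R_{2j-1})\Big|\le E.\tag{3}$$

**From a selection to an assignment.** For each group $G_j$ with selected interval $I_u$, modify the base assignment as follows. Here $k$ ranges over the positive indices congruent to $2j-1$ modulo $p$.

1. Move selector $j$ to $R_{2j-1}$.
2. For $k\le k(u)$, move light $k$ to $L_k$ and light $k+1$ to $R_{k+1}$.
3. For $k<k(u)$, move heavy $k$ to $R_{k+p}$ and heavy $k+1$ to $L_{k+1}$.
4. Move heavy $k(u)$ to $z_u$ and gate $u$ to $L_{k(u)+1}$.

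These moves respect all triples and permute the slots $L_k,R_k,L_{k+1},R_{k+1}$ ($k\le k(u)$) and $z_u$. Different groups use different slots. The closed waiting interval of gate $u$ lies in $[2px_u-p,\,2py_u]$, so the assignment is separated.

Among the slots $L_k$, the number of cost-$\beta$ vessels is unchanged. Among $R_1,\dots,R_p$, each selector has exchanged its position with that of a light vessel. Thus $h(R_{2j-1})=1$ for all $j$. By (3), the cost is at most $Z$.

**From an assignment to a selection.** Suppose that a valid assignment of all vessels costs at most $Z$. Let $\gamma_k=1$ if $k=k(u)$ for some $u$ and gate $u$ occupies $L_{k+1}$. Otherwise let $\gamma_k=0$. Fix $1\le k\le N$.

In the base assignment, the light vessels in $[L_k,R_k]$ are exactly those numbered $1,\dots,k$. None of them can leave this interval. Hence
$$h(R_k)\le h(L_k-1).$$

In the base assignment, the cost-$\beta$ vessels in $[L_k,R_{k+p}]$ are exactly the selectors, heavy vessels $1,\dots,k$, and the gates with $k(u)\le k$. Only a gate with $k(u)=k$ can leave this interval, and only by taking $L_{k+1}$. Hence
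$$h(L_k-1)\le h(R_{k+p})+\gamma_k.$$

Light vessels never use slots after $R_N$, so $h(R_k)=0$ for $k\ge N$. Chaining the two inequalities gives
$$h(R_i)\le\sum_{k\le N,\ k\equiv i\ (\mathrm{mod}\ p)}\gamma_k\qquad(1\le i\le p).\tag{4}$$

Every $k(u)$ is odd, so (4) gives $h(R_{2j})\le0$. There is only one slot in $(R_{2j-1},R_{2j}]$, and therefore $h(R_{2j-1})\le1$. On the other hand, (3) and $M>2E$ imply $\sum_jh(R_{2j-1})\ge w$. Thus $h(R_{2j-1})=1$ for every $j$.

By (4), each group contains an interval $I_u$ with $\gamma_{k(u)}=1$. The waiting interval of gate $u$ contains $(2px_u,2py_u)$. Since the assignment is valid and all endpoints are distinct, these intervals $I_u$ form a selection.

**Transfer to the layout.** Apply Lemma A1. Give the auxiliary vessels unit cost $\alpha$, and give all vessels the penalty $K(Z+1)$ or any larger common value. A schedule of cost at most $KZ$ is necessarily complete, and it exists if and only if a selection exists. All numbers are polynomially bounded. The base assignment gives a complete schedule in every case, as claimed in Remark 1. ∎

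### A.3 Proof of Theorem 1(ii)

We reduce from Planar Monotone Rectilinear 3-SAT, which is NP-complete (de Berg and Khosravi 2012). Each clause has at most three literals, all positive or all negative. The input includes a drawing without crossings. The variables lie on a horizontal line. Positive clauses are horizontal segments above it and negative clauses are horizontal segments below it, joined to their variables by vertical legs.

**Construction.** Replace each variable $\xi$ by three consecutive variables $\xi^+,\omega,\xi^-$. Attach the positive occurrences to $\xi^+$ and the negative occurrences to $\xi^-$. Add the clauses $(\neg\xi^+\vee\neg\omega)$ and $(\omega\vee\xi^-)$, which can be drawn without crossings. A value of $\omega$ satisfying both exists exactly when $\xi^+$ implies $\xi^-$, so satisfiability is preserved. Every variable now has exactly one positive occurrence or exactly one negative occurrence.

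Represent each occurrence $o$ by an interval $[x_o,y_o]$, with all endpoints distinct and of polynomial size. Use disjoint stretches of the line for different variables, in the given order. Within a stretch, give the single occurrence of one sign a long interval. Inside it, place disjoint short intervals for the occurrences of the other sign, in the order of their legs. Two intervals then intersect exactly when they represent complementary literals.

The *span* of a clause $c$ is the smallest interval containing its occurrences' intervals. Let $D(c)$ be the set of clauses of the same sign whose spans lie within that of $c$, including $c$ itself. Since the drawing has no crossings, the endpoints of that sign in the span of $c$ are exactly those belonging to clauses in $D(c)$. Let $\nu(c)$ be the number of clauses $c'$ with $c\in D(c')$.

The slots are all the endpoints, each carrying the sign of its occurrence. Each clause $c$ has the following vessels, all with unit cost $\alpha$:

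- for each occurrence $o$, a *gate* $(x_o,y_o,y_o)$ and a *claimant* $(y_o,y_o,y_o)$;
- $|c|-1$ *fillers* $(a,a,a')$, where $[a,a']$ is the span of $c$.

Vessels of positive clauses are allowed only positive slots. The other vessels are allowed all slots. This gives two drafts.

Let $\Gamma$ be $\alpha$ times the number of vessels times the largest slot, which bounds the total tardiness cost. For $\sigma\in\{+,-\}$, let $V_\sigma^*$ be the sum of $\nu(c)$ over clauses of sign $\sigma$. Put
$$P_-=\Gamma+1,\qquad P_+=\Gamma+1+2P_-V_-^*.$$
A claimant of a clause $c$ with sign $\sigma$ has penalty $P_\sigma\nu(c)$. Let $\Pi$ be the total penalty of all claimants, and put
$$Z=\Pi-P_+V_+^*-P_-V_-^*+\Gamma.$$
Gates and fillers have penalty $Z+1$.

**From a truth assignment to an assignment of vessels.** Choose a true occurrence $o$ in each clause. Put its claimant at $y_o$ and its gate at $x_o$. For each other occurrence $o'$ in the clause, put its gate at $y_{o'}$ and a filler at $x_{o'}$. This assignment is separated and costs at most $Z$.

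**The converse.** Consider a valid assignment of cost at most $Z$. It serves all gates and fillers. Let $s_c$ be the number of served claimants of clause $c$, and let $V_\sigma$ be the sum of $\nu(c)s_c$ over clauses of sign $\sigma$. Then
$$P_+(V_+^*-V_+)+P_-(V_-^*-V_-)\le\Gamma.\tag{5}$$

*Claim.* If the vessels of sign $\sigma$ use only slots of sign $\sigma$ and $V_\sigma\ge V_\sigma^*$, then $s_c=1$ for each clause $c$ of that sign, and these vessels fill all slots of that sign.

A clause $c'$ has $2|c'|$ slots and $2|c'|-1+s_{c'}$ served vessels. Counting within the span of a clause $c$ of sign $\sigma$ gives
$$\sum_{c'\in D(c)}(s_{c'}-1)\le0.$$
Summing over all such $c$ gives $V_\sigma-V_\sigma^*\le0$. Hence every one of these inequalities is an equality. Induction on the length of the span gives $s_c=1$. The numbers of served vessels and of slots of sign $\sigma$ then agree, which proves the claim.

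Since $V_-\le3V_-^*$, inequality (5) forces $V_+\ge V_+^*$. The claim applies to the positive sign, so $V_+=V_+^*$ and all positive slots are taken by positive vessels. Now (5) forces $V_-\ge V_-^*$, and the claim applies to the negative sign as well.

Thus every clause has an occurrence $o$ whose claimant takes $y_o$. Its gate must take $x_o$, the only other slot of the same sign in $[x_o,y_o]$. By validity, no two of these occurrences are complementary, so the formula is satisfiable.

Finally, apply Lemma A1 with auxiliary unit cost $\alpha$, auxiliary penalty $K(Z+1)$, and threshold $KZ$. All numbers are polynomially bounded. ∎

### A.4 Proof of Theorem 2

Membership in NP is clear. All time values below are polynomially bounded.

**Part (i).** Take an instance of Interval Selection and use its endpoints as the slots of **Q**. For $I_u\in G_j$, give $x_u$ level $2j-1$ and $y_u$ level $2j$. Group $j$ has the following vessels:

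- a gate $(x_u,y_u,y_u)$ for each $I_u\in G_j$, allowed the slots of level at least $2j-1$;
- $|G_j|-1$ fillers $(0,0,2q)$, allowed the same slots;
- one claimant $(0,0,2q)$, allowed the slots of level at least $2j$.

The allowed sets are nested. Given a selection, put the claimant at $y_u$ and the gate at $x_u$ for each selected $I_u$. For each other interval, put its gate at the right endpoint and a filler of its group at the left endpoint. This is a separated assignment of all vessels.

Conversely, consider a valid assignment of all vessels. Group $j$ has $2|G_j|$ vessels and as many slots. By downward induction on $j$, its vessels fill exactly its own slots. Its claimant takes some $y_u$, which forces gate $u$ to take $x_u$. By validity, these intervals form a selection. Lemma A1 completes the proof.

**Part (ii).** With unit travel times, an early normal trip has the stay $[t_i+2,r_i+1]$. Intervals can be placed on $m$ anchorages exactly when at most $m$ of them share a point. Therefore, distinct entry times $t_i\in[A_i,d_i]$ extend to a complete schedule if and only if
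$$|\{i:t_i\le t<r_i\}|\le m\quad\text{for all }t.\tag{6}$$

We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete (Garey and Johnson 1979). The input consists of multisets $X,Y,Z$, each with $w$ elements in $\{1,\dots,H-1\}$, whose total sum is $wH$. The question is whether they can be partitioned into $w$ triples $(x,y,z)$, each with sum $H$.

List all triples of elements with sum $H$, treating equal values as distinct elements. Let $N$ be their number. We may assume that each element of $Z$ occurs in some triple. Let $Z'$ be the multiset of the $N$ third coordinates with one copy of $Z$ removed.

Put $W=N+1$, and let block $v$ be $\{Wv,\dots,Wv+N\}$. Create distinct slots: one in block $x$ for each $x\in X$, one in block $H+y$ for each $y\in Y$, and one in block $2H+z$ for each $z\in Z'$. Pin a vessel at every other time in $[0,3WH)$. Set $m=w$ and $T=3WH+2$, and add:

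- a vessel $\big(Wx,\ W(H+y),\ W(2H+z)+N\big)$ for each listed triple;
- $w$ *holding* vessels $(WH,2WH,2WH)$.

Given a matching, assign its $w$ triples to $X$-slots of their own $x$-values. Assign the other triples to $Z'$-slots of their own $z$-values, and the holding vessels to the $Y$-slots. By any time $t$, the number of holding vessels that have entered is at most the number of matched triples with $r_i\le t$. Hence (6) holds.

Conversely, in a complete schedule the holding vessels fill the $Y$-slots. A set $\Sigma$ of $w$ triples fills the $X$-slots, and the others fill the $Z'$-slots. We have three comparisons.

1. Each triple in $\Sigma$ has an $x$-value no larger than the value of its slot.
2. At the $j$th $Y$-slot, $j$ holding vessels are counted in (6). At least $j$ triples in $\Sigma$ must have $r_i$ no later than that slot. Thus the $j$th smallest $y$-value in $\Sigma$ is at most the $j$th smallest element of $Y$.
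3. Each triple outside $\Sigma$ has a $z$-value no smaller than the value of its slot. Thus the $z$-values in $\Sigma$ sum to at most the sum of $Z$.

The coordinates of the triples in $\Sigma$ sum to $wH$, so all these comparisons are equalities. The coordinate multisets of $\Sigma$ are therefore $X$, $Y$, and $Z$, and a matching exists.

**Part (iii).** Satisfiability is NP-complete when each clause has at most three literals and each variable occurs at most three times (Tovey 1984). After eliminating pure literals and changing signs, each variable $v=1,\dots,w$ has at most two positive occurrences and one negative occurrence.

Give the occurrences $o$ distinct times $s_o=3w+1,3w+2,\dots$, so that each clause has a block of consecutive times. Let $\Lambda$ be the next unused time, and put $T=4\Lambda$, $\bar\tau=1$, and $\tau'_{01}=\Lambda$.

For $1\le a\le p\le r\le\Lambda$, let $\langle a,p,r\rangle$ denote a vessel with triple $(a,r,r)$ and its own berthing position $b$, where
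$$\tau''_{1,b}=\Lambda,\qquad\tau_{0,b}=2\Lambda-(r-p).$$
All basin travel times lie in $[\Lambda,2\Lambda]$, so the triangle inequality holds. Such a vessel either enters at $r$ and sails directly, or enters at some $t\in[a,p]$ and has the stay $[t+1+\Lambda,\,p+1+\Lambda]$. We omit the common shift $1+\Lambda$ below. The vessels are:

- $\langle3v-2,\,3v-2,\,3v\rangle$ for each variable $v$;
- $\langle3v-2,\,3v-2,\,s_o\rangle$ for its first positive occurrence;
- $\langle3v-1,\,3v,\,s_o\rangle$ for its second positive occurrence, if there is one;
- $\langle3v,\,3v,\,s_o\rangle$ for its negative occurrence;
- $\langle s,s',\Lambda\rangle$ for each clause with block $[s,s']$;
- the pinned vessel $\langle\Lambda,\Lambda,\Lambda\rangle$.

Given a satisfying assignment, choose one true occurrence $o$ in each clause. Its vessel enters at its earliest time and anchors, and the clause vessel enters at $s_o$ and anchors. The other occurrence vessels and the pinned vessel sail directly. The vessel of variable $v$ sails directly if $v$ is true, and enters at $3v-2$ and anchors otherwise. No two of these trips conflict.

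Conversely, in a complete schedule each clause vessel enters at some time $s_o$ in its block. This forces the vessel of occurrence $o$ to anchor. Suppose that the negative occurrence of $v$ anchors. It uses both the channel and the anchorage at time $3v$. The second positive occurrence then cannot anchor. The variable vessel must enter at $3v-2$, so the first positive occurrence cannot anchor either. Thus no two anchored occurrences are complementary, and the formula is satisfiable. ∎

## Appendix B: Proofs for the Algorithm

### B.1 Proof of Lemma 2

Among optimal normal schedules, choose one with the least sum of entry times. Link two entry times if they differ by at most $2\Delta$. Suppose that some entry time is farther than $2\Delta n$ from $\Phi$. Its connected component has diameter at most $2\Delta(n-1)$. The component is therefore farther than $2\Delta$ from $\Phi$ and from all other entry times.

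Shift all entry times in this component by $\varepsilon\in\{-1,1\}$, keeping the routes and recomputing the normal stays. Feasibility, earliness, and the maxima that define stays and costs are determined by comparisons between two quantities. Each quantity is an entry time or a point of $\Phi$, plus a constant of absolute value below $\Delta$. A shifted and an unshifted quantity differ by at least 3, so no comparison changes.

Both shifts are thus feasible, and they change the cost by opposite amounts. By optimality, both changes are zero. The shift by $-1$ contradicts the choice of the schedule. ∎

### B.2 Proof of Lemma 3

Among optimal normal schedules with entry times in $\mathcal T$, choose $S^*$ to maximize $\sum i\,t_i$ over the served incoming vessels. Suppose that $j<\ell$, $\eta_j\le t_\ell<t_j$, and $t_j\notin(r_\ell-\Delta,r_\ell)$.

Exchange the entry times of $j$ and $\ell$. The common tidal windows permit this, and $t_j\le d_j\le d_\ell$. Vessel $j$ still sails directly, and its tardiness falls by $t_j-t_\ell$. For vessel $\ell$ there are two cases.

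- If $t_j\ge r_\ell$, it now sails directly. Its old tardiness was at least $t_\ell-r_\ell$, so its tardiness rises by at most $t_j-t_\ell$.
- If $t_j\le r_\ell-\Delta$, it keeps its anchorage. By Lemma 1, its stay shrinks and its tardiness remains zero.

Since the unit costs are equal, the new schedule is optimal. But $\sum i\,t_i$ increases by $(\ell-j)(t_j-t_\ell)>0$, a contradiction. Hence every vessel $j$ counted in the lemma enters during $(r_\ell-\Delta,r_\ell)$, which contains fewer than $\Delta$ integers. ∎

### B.3 Proof of Lemma 4

**Every computed value is attainable.** We show by induction on $|\mathcal T\cap(u,v)|$ that $F(k,u,v,X)$ is the profit of a schedule in $\mathcal A(k,u,v)$ that has no conflict with $X$. In (2), the supports of the two subschedules lie on opposite sides of $x$, so these subschedules do not conflict. By the definitions of $X_1$ and $X_2$, neither conflicts with $X\cup N$. Their union with $N$ is the required schedule.

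**Few interval supports contain a given time.** Call early trips and outgoing trips *interval trips*. Consider those in $S^*$ whose support contains a time $x$. If such a trip has a stay, the stay meets $[x-2\Delta,x+\Delta]$. This follows from (1) for incoming trips and from the definition of a trip for outgoing ones. There are at most $m(3\Delta+1)$ such stays. A direct outgoing trip whose support contains $x$ enters during $[x,x+\Delta)$. Hence at most $\kappa-\Delta$ interval trips of $S^*$ have $x$ in their support.

**Good triples.** Call $(k,u,v)$ *good* if the following hold in $S^*$.

- (G1) No incoming vessel with index above $k$ enters during $(u,v)$.
- (G2) For each $x\in\{u,v\}$, at most $\Delta$ direct incoming trips of vessels $j\le k$ satisfy $\eta_j\le x\le t_j$.

For a good triple, put
$$Y=S^*\cap\mathcal A(k,u,v),\qquad X=(S^*\setminus Y)[k,u,v].$$
We first show that $|X|\le2\kappa$. The support of every trip in $X$ meets $(u,v)$.

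An interval trip in $X$ has $u$ or $v$ in its support. Otherwise its support lies in $(u,v)$, and (G1) would place it in $Y$. There are at most $2(\kappa-\Delta)$ such trips.

Now consider a direct incoming trip of vessel $j$ in $X$. If $j>k$, it can conflict with a trip in $\mathcal A(k,u,v)$ only through its entry time, which (G1) excludes. Thus $j\le k$, and exactly one of $\eta_j,t_j$ lies in $(u,v)$. So $[\eta_j,t_j]$ contains $u$ or $v$. By (G2), there are at most $2\Delta$ such trips. This proves $|X|\le2\kappa$.

**The optimum is attained.** We show by induction on $|\mathcal T\cap(u,v)|$ that $F(k,u,v,X)\ge\varphi(Y)$ for every good triple. If $\mathcal T\cap(u,v)$ is empty, so is $Y$.

Otherwise, let $\ell$ be the largest index of an incoming vessel that enters during $(u,v)$ in $S^*$, and put $x=t_\ell$. If there is no such vessel, put $\ell=0$ and take any $x\in\mathcal T\cap(u,v)$. By (G1), $\ell\le k$. Both $(\ell,u,x)$ and $(\ell,x,v)$ are good. Indeed, (G1) holds by the choice of $\ell$, and (G2) is inherited at $u$ and $v$. At $x$, (G2) follows from Lemma 3, or is trivial if $\ell=0$.

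Let $Y_1$ and $Y_2$ be the parts of $S^*$ in $\mathcal A(\ell,u,x)$ and $\mathcal A(\ell,x,v)$, and put $N=Y\setminus(Y_1\cup Y_2)$. Every incoming vessel in $Y$ has index at most $\ell$. Thus each trip in $N$ is either an interval trip whose support contains $x$, or a direct incoming trip with $j\le\ell$ and $\eta_j\le x\le t_j$. Hence $|N|\le\kappa$.

No trip in $Y_2$ conflicts with a trip in $\mathcal A(\ell,u,x)$. A trip in $S^*\setminus Y$ that has such a conflict belongs to $X$. Therefore
$$(X\cup N)[\ell,u,x]=(S^*\setminus Y_1)[\ell,u,x],$$
and the analogous identity holds for $(\ell,x,v)$. Both sets have at most $2\kappa$ members, because both triples are good. So $(\ell,x,N)$ is a permitted choice in (2), and induction gives
$$F(k,u,v,X)\ge\varphi(N)+\varphi(Y_1)+\varphi(Y_2)=\varphi(Y).$$

Finally, $(n_1,-\infty,+\infty)$ is good, with $Y=S^*$ and $X=\emptyset$. ∎
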